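\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\bbr}{{\mathbb R}}
\newcommand{\vep}{\varepsilon}
\newcommand{\BX}{{\bf X}}
\newcommand{\cE}{{\mathcal E}}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem*{example}{Example}

\numberwithin{equation}{section}

\begin{document}

\title[High minima of Gaussian Markov processes]
{An elementary approach to high minima of Gaussian Markov processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass{Primary 60G15, 60F10. Secondary 60G70.}
\keywords{Gaussian Markov process, high minima, optimal measure}

\begin{abstract}
Wu, Chakrabarty and Samorodnitsky found a correction of order $u^{2/3}$
to the logarithmic tail of the minimum of a continuous Gaussian Markov
process whose optimal measure has a density bounded below. We give a
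short proof that uses no small-ball theorem and no Tauberian theorem.
Their upper bound needs a non-degeneracy condition that is missing from
its statement. Assuming only that the optimal measure has positive energy
and full support, we prove that the lower bound always holds, and that
the upper bound holds if and only if this measure is not singular in the
Brownian clock of the process. We also shorten the proof of their limit
theorem for the location of a high minimum of a stationary process with
strictly convex covariance.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

Consider a centered Gaussian process $\BX=(X(t),\,a\le t\le b)$ with
continuous paths and covariance function $R$, and put
$M=\min_{a\le t\le b}X(t)$. The chance that $M$ is large is governed by
the minimal energy
\begin{equation}\label{e:opt}
\sigma^2=\min_{\nu}\cE(\nu),\qquad
\cE(\nu)=\iint R(s,t)\,\nu(ds)\,\nu(dt),
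\end{equation}
where $\nu$ runs over the probability measures on $[a,b]$. Minimizers
exist by weak compactness and are called optimal. If $\sigma=0$, then
$M\le0$ a.s., so \emph{we assume throughout that $\sigma>0$}. Define the
correction factor $I(u)$ by
\begin{equation}\label{e:I}
P(M>u)=e^{-u^2/2\sigma^2}I(u).
\end{equation}
One always has $\log I(u)=o(u^2)$ as $u\to\infty$; see \cite{AMS}. For the
very smooth non-degenerate processes of \cite{CS}, the optimal measure
lives on a finite number $k$ of points and $I(u)\sim cu^{-k}$. The main
theorem of Wu, Chakrabarty and Samorodnitsky \cite[Theorem 3.1]{WCS}
states that if $\BX$ is Markov and an optimal measure satisfies
\begin{equation}\label{e:eta}
\nu_*(dt)\ge\eta\,dt\ \text{ on $[a,b]$ for some $\eta>0$},
\end{equation}
then
\begin{equation}\label{e:main}
-\infty<\liminf_{u\to\infty}u^{-2/3}\log I(u)
\le\limsup_{u\to\infty}u^{-2/3}\log I(u)<0.
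\end{equation}

The proof in \cite{WCS} uses two representations of $I(u)$, an exponential
Tauberian theorem, and two applications of Li's small-ball asymptotics
\cite{Li}, which carry most of the difficulty. The recent analogue for
fractional Brownian motion \cite[Proposition 2.2]{DHN} also goes through
small-ball estimates. Related problems for Brownian motion and random
walks above smooth concave barriers are treated in \cite{FS} by means of
Airy functions, and in \cite{OV} by a change of measure, a tube estimate
and a decomposition into blocks.

The purpose of this note is to obtain \eqref{e:main} from first
principles. We keep one of the representations in \cite{WCS}, which comes
from shifting a single normal variable. For the upper bound, Jensen's
inequality replaces the optimal measure by $n$ well separated points.
Bounding an $n$-dimensional normal density by its maximum then gives
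\[
I(u)\le\bigl(Kn^{3/2}/u\bigr)^n ,
\]
and we take $n$ of order $u^{2/3}$. Thus the mechanism behind the factor
$u^{-k}$ of the smooth case also accounts for the rough case. For the
lower bound we confine the path to one strip and stop a classical
martingale.

The statement in \cite{WCS} requires one amendment. The last inequality in
\eqref{e:main} does not follow from \eqref{e:eta} alone: it fails for a
process that is constant in time, and also for some processes with
non-degenerate finite-dimensional laws. (The small-ball constant, taken to
be positive in \cite{WCS}, can vanish.) We find the necessary and
sufficient condition, so our proof covers every case in which that
statement is true. It also allows \eqref{e:eta} to be weakened to full
support.

Section \ref{sec:support} contains the facts we need about optimal
measures. The tail estimates are in Section \ref{sec:tail}; the whole proof
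of the main theorem consists of Lemma \ref{l:basic}, the time change
\eqref{e:doob} and Theorem \ref{t:main}. In Section \ref{sec:location} we
use the same lemma to prove the theorem of \cite{WCS} on the location of
the minimum, shortening, in the case of full support, an argument of
Hashorva and Novikov \cite{HN}. Examples, including the counterexamples
just mentioned, are in Section \ref{sec:examples}.

\section{Optimal measures of full support}
\label{sec:support}

Write $R\nu(t)=\int R(s,t)\,\nu(ds)$; this is a continuous function of
$t$. Given an optimal measure $\nu_*$, let
\[
Y=\int X(t)\,\nu_*(dt),\qquad D=Y-M\ge0 .
\]
The variable $Y$ is centered normal with variance $\sigma^2$, and we
denote its density by $\varphi$. The next lemma is known. Part (a) is the
optimality condition of \cite[Theorem 4.3]{AMS}, and part (b) appears in
\cite{WCS}.

\begin{lemma}\label{l:basic}
(a) We have $R\nu_*\ge\sigma^2$ on $[a,b]$, with equality on the support
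of $\nu_*$.

(b) If $\nu_*$ has full support, then $D$ is independent of $Y$, and
\begin{equation}\label{e:tilt}
I(u)=E\bigl[e^{-uY/\sigma^2};\,M>0\bigr].
\end{equation}
\end{lemma}

\begin{proof}
(a) The right derivative of $\cE((1-\vep)\nu_*+\vep\delta_t)$ at $\vep=0$
is $2(R\nu_*(t)-\sigma^2)$, and it cannot be negative. Since
$\int R\nu_*\,d\nu_*=\sigma^2$, equality holds on the support.

(b) By (a), $E[(X(t)-Y)Y]=0$ for all $t$, so $D=\max_t(Y-X(t))$ is
independent of $Y$. Hence
\[
P(M>u)=E\int_D^\infty\varphi(y+u)\,dy
=e^{-u^2/2\sigma^2}\,E\int_D^\infty e^{-uy/\sigma^2}\varphi(y)\,dy,
\]
which is \eqref{e:tilt}.
\end{proof}

The following result, \cite[Theorem 2.1]{WCS}, is needed only in Section
\ref{sec:location}. We prove uniqueness by McCann's displacement convexity
\cite{McC}, in the one-dimensional form used, for instance, in
\cite{CCELM}. The last step of the proof is taken from \cite{WCS}.

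\begin{theorem}\label{t:convex}
Suppose that $[a,b]=[0,b]$ and $R(s,t)=r(|t-s|)$, with $r$ strictly convex
on $[0,b]$. Then the optimal measure is unique and has full support.
\end{theorem}

\begin{proof}
If $\nu$ has quantile function $Q$, then
\[
\cE(\nu)=2\iint_{0<x<y<1}r\bigl(Q(y)-Q(x)\bigr)\,dx\,dy .
\]
By strict convexity, averaging the quantile functions of two optimal
measures would lower the energy, unless their difference is a.e.\
constant. So any two optimal measures are translates of each other.

On the other hand, $\cE$ is translation invariant and, being the variance
of $\int X\,d\nu$, convex in $\nu$. The equal mixture of the leftmost and
rightmost translates in $[0,b]$ of an optimal measure is therefore an
optimal measure $\nu_*$ whose support contains $0$ and $b$. It has no
other translate in $[0,b]$, which proves uniqueness.

If $(c_1,c_2)$ were a component of the complement of the support, then
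$R\nu_*$ would be strictly convex on $[c_1,c_2]$ and equal to $\sigma^2$
at both ends. It would be smaller than $\sigma^2$ in between, contrary to
Lemma \ref{l:basic}(a).
\end{proof}

\section{The tail of the minimum}
\label{sec:tail}

Let $\BX$ be Markov. We first recall why it is a rescaled and time-changed
Brownian motion, a representation that goes back to Doob \cite{Doob}. We
have $R(t,t)=\cE(\delta_t)\ge\sigma^2>0$, and the Markov property gives
\[
R(a,t)R(s,s)=R(a,s)R(s,t),\qquad a\le s\le t\le b .
\]
The function $R(a,\cdot)$ is positive, since at its first zero $t$ we
would have $R(s,t)=0$ for all $s<t$, and hence $R(t,t)=0$. Put
\begin{equation}\label{e:clock}
g(t)=\frac{R(a,a)}{R(a,t)},\qquad \tau(t)=g(t)^2R(t,t).
\end{equation}
Then $g(t)X(t)$ has covariance $\tau(s\wedge t)$. In particular,
$\tau(t)-\tau(s)$ is a variance for $s\le t$, so the continuous positive
function $\tau$ is nondecreasing. With $B$ a standard Brownian motion, we
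may thus assume that
\begin{equation}\label{e:doob}
X(t)=B(\tau(t))/g(t),\qquad a\le t\le b .
\end{equation}
We call $\tau$ the clock of $\BX$. Singularity of a measure will always
refer to the Lebesgue measure, which we denote by $|\cdot|$.

\begin{theorem}\label{t:main}
Let $\BX$ be a continuous centered Gaussian Markov process on $[a,b]$ with
$\sigma>0$ and with an optimal measure $\nu_*$ of full support.

(a) We have $\liminf_{u\to\infty}u^{-2/3}\log I(u)>-\infty$.

(b) If $\nu_*\circ\tau^{-1}$ is not singular, then
$\limsup_{u\to\infty}u^{-2/3}\log I(u)<0$.
\end{theorem}

\begin{proof}
Let $J=[\tau(a),\tau(b)]\subset(0,\infty)$, and let $m$ be the image under
$\tau$ of the measure $\nu_*(dt)/(\sigma^2g(t))$. It is a finite measure on
$J$, equivalent to $\nu_*\circ\tau^{-1}$. By \eqref{e:tilt} and
\eqref{e:doob},
\begin{equation}\label{e:BM}
I(u)=E\Bigl[\exp\Bigl\{-u\int_JB\,dm\Bigr\};\ B>0\text{ on }J\Bigr].
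\end{equation}

(a) Let $0<\vep\le1$. For a Brownian motion $W$ started at $x\in(0,\vep)$,
stop the martingale $e^{\pi^2s/2\vep^2}\sin(\pi W(s)/\vep)$ when $W$ leaves
$(0,\vep)$. This gives
\[
\sin(\pi x/\vep)\le e^{\pi^2|J|/2\vep^2}
P\bigl(0<W<\vep\text{ on }[0,|J|]\bigr).
\]
Integrate over $x\in(0,\vep)$ against the density of $B(\tau(a))$, which is
bounded below on $(0,1)$. For some $c>0$ not depending on $\vep$ or $u$, we
get from \eqref{e:BM}
\[
I(u)\ge e^{-u\vep m(J)}P(0<B<\vep\text{ on }J)
\ge c\,\vep\exp\Bigl\{-u\vep m(J)-\frac{\pi^2|J|}{2\vep^2}\Bigr\}.
\]
Now take $\vep=u^{-1/3}$.

(b) Since $m$ is not singular, there are $\delta>0$ and a Borel set
$A\subseteq J$ with $\ell:=|A|>0$ such that $m(ds)\ge\delta\,ds$ on $A$.
Let $q$ be the quantile function of the uniform law on $A$. The
distribution function of this law is Lipschitz with constant $1/\ell$, so
$q(y)-q(x)\ge\ell(y-x)$ for $x<y$. For an integer $n\ge\ell/\tau(a)$ and
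$0<v<1$, the points
\[
s_i(v)=q\Bigl(\frac{i-v}{n}\Bigr)\in J,\qquad i=1,\dots,n,
\]
are therefore at distance at least $\ell/n$ from each other and from $0$.
By independence of increments, the vector $(B(s_i(v)))_{i\le n}$ has a
density bounded by $(n/2\pi\ell)^{n/2}$.

When $B>0$ on $J$,
\[
\int_JB\,dm\ge\delta\ell\int_0^1B(q(x))\,dx
=\int_0^1\frac{\delta\ell}{n}\sum_{i=1}^nB(s_i(v))\,dv .
\]
Insert this in \eqref{e:BM} and apply Jensen's inequality to the integral
over $v$:
\begin{align*}
I(u)&\le\int_0^1E\Bigl[\exp\Bigl\{-\frac{u\delta\ell}{n}
\sum_{i=1}^nB(s_i(v))\Bigr\};\ \min_{i\le n}B(s_i(v))>0\Bigr]\,dv\\
&\le\Bigl(\frac{n}{2\pi\ell}\Bigr)^{n/2}
\Bigl(\int_0^\infty e^{-u\delta\ell x/n}\,dx\Bigr)^n
=\Bigl(\frac{Kn^{3/2}}{u}\Bigr)^n,
\end{align*}
where $K=(2\pi\delta^2\ell^3)^{-1/2}$. For large $u$ we may take
$n=\lfloor(u/(eK))^{2/3}\rfloor$, and then $I(u)\le e^{-n}$.
\end{proof}

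\begin{remark}\label{r:source}
Under \eqref{e:eta}, the condition in (b) holds, and hence so does
\eqref{e:main}, as soon as $\tau'$ is not a.e.\ zero. This includes every
non-constant absolutely continuous clock. Indeed, suppose that
$\nu_*\circ\tau^{-1}$ is carried by a Borel set $N$ with $|N|=0$. By
\eqref{e:eta}, $\tau^{-1}(N)$ has full Lebesgue measure in $[a,b]$, while
the Stieltjes measure $d\tau$ gives it mass $|N\cap J|=0$. So $d\tau$ is
singular, that is, $\tau'=0$ a.e.
\end{remark}

The next theorem is not part of the proof of \eqref{e:main}. It shows that
Theorem \ref{t:main}(b) leaves out only cases in which its conclusion is
false.

\begin{theorem}\label{t:converse}
In the setting of Theorem \ref{t:main}, if $\nu_*\circ\tau^{-1}$ is
singular, then $u^{-2/3}\log I(u)\to0$ as $u\to\infty$.
\end{theorem}

\begin{proof}
Since $I(u)\le1$ for $u\ge0$, only a lower bound is needed. We repeat the
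proof of Theorem \ref{t:main}(a) with a strip of variable width $\vep w$,
where $w$ is smooth and positive. Let $\kappa=\pi/(\vep w(s))$,
$\theta=\kappa x$ and $F(s,x)=\sin^2\theta$. For $0<\theta<\pi$, completing
the square in $\cos\theta$ gives
\[
\partial_sF+\tfrac12\partial_x^2F
=\kappa^2(\cos^2\theta-\sin^2\theta)
-2\theta\frac{w'}{w}\sin\theta\cos\theta
\ge-VF,
\]
where $V=\kappa^2+(\vep w')^2$. By It\^o's formula, the process
$F(s,B(s))\exp\int_{\tau(a)}^sV$, $s\in J$, started inside the strip and
stopped on leaving it, is a bounded submartingale. Now $F\le1$, and $F$
vanishes on the boundary of the strip. Integrating over $B(\tau(a))$ as
before, we find $c>0$ such that, for small $\vep$,
\[
P(0<B<\vep w\text{ on }J)\ge c\,\vep\exp\Bigl\{-\int_JV(s)\,ds\Bigr\}.
\]
With $\vep=u^{-1/3}$, it follows from \eqref{e:BM} that
\begin{equation}\label{e:w}
\liminf_{u\to\infty}u^{-2/3}\log I(u)
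\ge-\int_Jw\,dm-\pi^2\int_J\frac{ds}{w(s)^2}.
\end{equation}

Let $0<\delta<1$. As $m$ is singular, there are a compact set $C$ and an
open set $G\supseteq C$ with $m(J\setminus C)\le\delta^2$ and
$|G|\le\delta^3$. Choose a smooth $w:\bbr\to[\delta,1/\delta]$ equal to
$\delta$ on $C$ and to $1/\delta$ outside $G$. The two integrals in
\eqref{e:w} are then at most $\delta m(J)+\delta$ and $\delta+\delta^2|J|$.
Let $\delta\downarrow0$.
\end{proof}

\begin{remark}
The argument for the upper bound does not depend on the Markov property.
Suppose that \eqref{e:eta} holds and that, for some $c,H>0$,
\[
\Var\bigl(X(t)\mid X(s'),\,a\le s'\le s\bigr)\ge c(t-s)^{2H},
\qquad a\le s<t\le b .
\]
The values of $\BX$ at the points $a+(b-a)(i-v)/n$, $i\le n$, then have a
joint density bounded by $(K_1n^H)^n$, for a constant $K_1$. Jensen's
inequality, applied directly in \eqref{e:tilt}, gives
$I(u)\le(K_2n^{1+H}/u)^n$, and so
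$\limsup_{u\to\infty}u^{-1/(1+H)}\log I(u)<0$. This is the order found in
\cite[Proposition 2.2]{DHN} for fractional Brownian motion with $H<1/2$.
\end{remark}

\section{The location of a high minimum}
\label{sec:location}

We no longer assume that $\BX$ is Markov. Let $T$ be the leftmost point at
which $\BX$ attains its minimum, and let $\mu_u$ be the law of $T$ given
$M>u$. The last assertion of the next theorem is \cite[Theorem 4.1]{WCS},
where it is approached by discretization. Hashorva and Novikov
\cite[Theorem 2.3]{HN} proved that limit points of $\mu_u$ are optimal with
no assumption on the support. They combine an integration by parts identity
for $(M-u)_+$ with a lemma on tied minimizers and large deviation
estimates. We use one half of their identity, \eqref{e:ibp} below, for
which ties are irrelevant. Under full support, the trivial bound
$X(t)\ge M$ then takes the place of the large deviation estimates.

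Two standard facts are used. First, $E\max_t|X(t)|<\infty$ by Fernique's
theorem, so $ED<\infty$. Second, if $Z$ is centered and jointly Gaussian
with $\BX$, then weighting $P$ by $e^{Z-EZ^2/2}$ turns the law of $\BX$
into that of $(X(s)+E[ZX(s)],\,a\le s\le b)$; this is the Cameron--Martin
formula.

\begin{theorem}\label{t:location}
Let $\BX$ be a continuous centered Gaussian process on $[a,b]$ with
$\sigma>0$ and with an optimal measure $\nu_*$ of full support. Then
\begin{equation}\label{e:potential}
R\mu_u(t)\ge\sigma^2\Bigl(1-\frac{ED}{u}\Bigr),
\qquad a\le t\le b,\ u>0,
\end{equation}
and every weak limit point of $\mu_u$ as $u\to\infty$ is optimal. In
particular, $\mu_u\Rightarrow\nu_*$ for every process as in Theorem
\ref{t:convex} with $\sigma>0$.
\end{theorem}

\begin{proof}
Fix $t$, and let $Z=X(t)-Y$ and $k(s)=E[ZX(s)]=R(s,t)-\sigma^2$. Since
$\min(X+\vep k)\le M+\vep k(T)$, the Cameron--Martin formula gives
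\[
E\bigl[(M-u)_+\,e^{\vep Z-\vep^2EZ^2/2}\bigr]
\le E\bigl(M+\vep k(T)-u\bigr)_+ ,
\]
with equality at $\vep=0$. Compare the right derivatives at $0$. Dominated
convergence applies because $(M-u)_+\le|Y|$, $k$ is bounded, and $M=Y-D$
has no atoms. We obtain
\begin{equation}\label{e:ibp}
E[k(T);\,M>u]\ge E[Z(M-u)_+].
\end{equation}

Let $\Psi(x)=P(Y>x)$. For $x\ge u$ and $y\ge0$ we have
$\varphi(x+y)\le e^{-uy/\sigma^2}\varphi(x)$. Integrating in both variables
gives $E(Y-x)_+\le\sigma^2\Psi(x)/u$ for $x\ge u$. Since $Z\ge-D$ and $D$
is independent of $Y$,
\begin{align*}
-E[Z(M-u)_+]&\le E[D(Y-D-u)_+]\le\frac{\sigma^2}{u}E[D\,\Psi(u+D)]\\
&\le\frac{\sigma^2}{u}\,ED\cdot E\Psi(u+D)
=\frac{\sigma^2}{u}\,ED\cdot P(M>u).
\end{align*}
The last inequality holds because $D$ and a decreasing function of $D$ have
nonpositive covariance. Together with \eqref{e:ibp}, this proves
\eqref{e:potential}.

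A limit point $\mu$ therefore satisfies $R\mu\ge\sigma^2$, whereas
$\int R\mu\,d\nu_*=\int R\nu_*\,d\mu=\sigma^2$. As $\nu_*$ has full
support, $R\mu\equiv\sigma^2$, and so $\cE(\mu)=\sigma^2$. The last
assertion follows from weak compactness and Theorem \ref{t:convex}.
\end{proof}

\section{Examples}
\label{sec:examples}

Our first example shows that the added condition holds for the Markov
processes to which \eqref{e:main} is applied in \cite{WCS}.

\begin{example}
Let $X(t)=B(t)/h(t)$ on $[a,b]\subset(0,\infty)$, with $h$ positive and
continuous. Then \eqref{e:clock} gives $\tau(t)=t/h(a)^2$. By Remark
\ref{r:source}, \eqref{e:eta} implies \eqref{e:main} for every such
process. For the Ornstein--Uhlenbeck process, $R(s,t)=e^{-|t-s|}$, the
clock is $\tau(t)=e^{2(t-a)}$. The optimal measure is proportional to
$\delta_a+\delta_b+dt$ (see \cite[Example 6.2]{AMS}), so \eqref{e:main}
holds.
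\end{example}

Our second example shows that \eqref{e:eta} does not prevent the clock from
being singular.

\begin{example}
Let $\tau:[0,1]\to[1,2]$ be continuous and nondecreasing, with $\tau(0)=1$.
Define the Markov process $\BX$ on $[0,1]$ by \eqref{e:doob}, with
\[
g(t)=\int_0^1\tau(s\wedge t)\,ds\in[1,2].
\]
Its covariance is $R(s,t)=\tau(s\wedge t)/(g(s)g(t))$, and \eqref{e:clock}
returns the same $g$ and $\tau$. Put $\gamma=\int_0^1g(t)\,dt$ and
$\nu_*(dt)=\gamma^{-1}g(t)\,dt$. Then $R\nu_*\equiv1/\gamma$, so every
probability measure $\nu$ satisfies
\[
\cE(\nu)=\frac1\gamma+\Var\int X\,d(\nu-\nu_*).
\]
Hence $\nu_*$ is optimal, $\sigma^2=1/\gamma>0$, and \eqref{e:eta} holds
with $\eta=1/2$.

If $\tau\equiv1$, then $M=B(1)$ and $\log I(u)\sim-\log u$, so the last
inequality in \eqref{e:main} fails. For a less degenerate case, let $\tau$
be strictly increasing with $\tau'=0$ a.e. All finite-dimensional laws of
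$\BX$ then have densities. However, $\tau$ maps a set of full Lebesgue
measure onto a null set, so $\nu_*\circ\tau^{-1}$ is singular. Theorem
\ref{t:converse} gives $\log I(u)=o(u^{2/3})$, and the same inequality
fails again.
\end{example}

\end{document}
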